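# A short proof of logarithmic synaptic scaling in the mean-field diffusion model of conductance-based neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortical neurons fire irregularly and at very different rates, although each of them pools many inputs. Sanzeni, Histed and Brunel found that networks with conductance-based synapses reproduce both features when the synaptic efficacy $a$ is of order $1/\log K$, where $K$ is the number of inputs per neuron. We give a short proof of this result in their setting: stationary mean-field theory, with instantaneous synapses, in the diffusion approximation. The proof uses the concavity of the mean time to the next spike as a function of voltage. For small $a$ and subthreshold mean input, one inequality then gives the firing rate, the Gaussian voltage distribution and the irregularity of firing, for both additive and multiplicative noise. If inhibition dominates and $a\log K$ has a limit in an explicit open interval, self-consistent rates exist and all of them become linear in the input, up to saturation. Below saturation, in-degree fluctuations of relative size proportional to $a$ make the rates lognormal, after correction for the refractory period.

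## I. Introduction

The intervals between cortical spikes have a coefficient of variation (CV) near one [1]. With current-based synapses, this can be explained by a balance of excitation and inhibition, which arises for efficacies of order $1/\sqrt K$ [2]. With conductance-based synapses, the same scaling confines the voltage to a narrow band just under threshold [3]. Sanzeni, Histed and Brunel (SHB) [4] showed that efficacies of order $1/\log K$ give irregular firing at a finite distance from threshold. They also found that this state needs no fine tuning, responds linearly to its input, and tolerates relative in-degree fluctuations of order $1/\log K$.

Their derivation starts from separate exact expressions for the rate, the voltage density and the CV, obtained from first-passage theory [5,6]. The expression for the CV has three levels of integration, with the innermost integral squared. The integrals are split into regions and evaluated by saddle-point expansions, and the network equation is solved by a formal power series. The exponential law of rare threshold crossings also has a long history in probability. It has been obtained from recursions for all passage-time moments [7], from small-noise exit theory [8], and, for related diffusions, from local times and Laplace transforms [9]. Those results concern a single diffusion.

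Here we observe that a linear drift makes the mean time to the next spike concave in the voltage. Concavity shows that this time is nearly constant over the voltages the neuron usually visits, and the single neuron statistics all follow. No variance formula, moment recursion or mixing estimate is needed, and the position of the reset plays no role. In the network, a change of sign replaces the power series.

Several ingredients are classical. The inequality behind concavity is a form of the Mills ratio bound [10]. Loss of dependence on the starting point is known in exit theory as leveling [8]. We pass from mean waiting times to fluctuations by the argument behind Kac's moment formula [11], using the fact that the exponential law equals its own residual-life law (see [12]). Lognormal rates arise from an exponential transfer function, as in [13,4]. The predictions are those of SHB, and our contribution is the proof.

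## II. Neuron and network models

**Single neuron.** We choose voltage units in which the inhibitory and excitatory reversal potentials are $0$ and $1$. A neuron has $K$ excitatory inputs of efficacy $a$ and rate $r_E>0$, and $\gamma K$ inhibitory inputs of efficacy $ga$ and rate $r_I>0$. Its leak has time constant $\tau_L$ and reversal potential $E_L$. The effective time constant and the excitatory and inhibitory shares of the conductance are

$$
\frac1\tau=\frac1{\tau_L}+aK(r_E+g\gamma r_I),\qquad p=aK\tau r_E,\qquad q=aK\tau g\gamma r_I. \tag{1}
$$

With time measured in units of $\tau$, the diffusion model of SHB, their Eqs. (4) and (5), reads

$$
\begin{gathered}
dV=(\mu-V)\,dt+\sqrt{aB(V)}\,dW,\\
\mu=p+(1-p-q)E_L,\qquad B(v)=p(1-v)^2+gqv^2 .
\end{gathered}\tag{2}
$$

We call this the *multiplicative* model. The *additive* model, or effective time constant approximation [14], replaces the function $B$ by the constant $B(\mu)$. Every result below holds for both. We use the Itô convention, as SHB in effect do in their asymptotic formulas. The Stratonovich convention changes only a prefactor (Appendix B).

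On reaching the threshold $\theta\in(0,1)$, the neuron spikes and is held at $V_r<\theta$ for a time $\tau_{rp}>0$. Let $S$ be the hitting time of $\theta$ in Eq. (2), and set

$$
h(x)=\mathbb E_xS,\qquad H=h(V_r),\qquad T=\tau H .
$$

The firing rate is $\nu=1/(\tau_{rp}+T)$. Outside the refractory period, the stationary voltage distribution $P$ is given by the averages

$$
\langle\varphi\rangle=\frac1H\,\mathbb E_{V_r}\!\int_0^S\varphi(V_t)\,dt .
$$

**Network.** In a network, $\nu$ denotes the population rate and $\nu_X>0$ the external rate. Each neuron has a standard Gaussian label $z\in\mathbb R^3$, which multiplies its external, excitatory and inhibitory in-degrees by $n_i=\max(1+\epsilon z_i,\tfrac12)$. Here $\epsilon\ge0$ is the heterogeneity $CV_K$ of SHB, and the cutoff only keeps the in-degrees positive. The stationary mean-field equation for $\nu>0$ is

$$
\nu=\mathbb E\,\nu_z,\qquad \nu_z=\frac1{\tau_{rp}+T_z}, \tag{3}
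$$

where $T_z$ is $T$ evaluated at $r_E=n_1\nu_X+n_2\nu$ and $r_I=n_3\nu$. The homogeneous network is the case $\epsilon=0$.

Limits are taken along sequences, with $g,\gamma,\tau_L,\tau_{rp}>0$ and $E_L,\theta,V_r$ fixed. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ stays between two positive constants.

## III. Single neuron statistics from concavity

Define the potential and the barrier height by

$$
U(v)=\int_\mu^v\frac{2(x-\mu)}{B(x)}\,dx,\qquad \Phi=U(\theta).
$$

**Theorem 1.** *Let $a\to0$ and $\mu\to\mu_*<\theta$. Let $B$ be a polynomial of degree at most two, with convergent coefficients, bounded below on $\mathbb R$ by a fixed positive constant. Then:*

*(i) The rate satisfies*

$$
\frac1\nu-\tau_{rp}=T\sim\tau\sqrt{\pi a}\;\frac{B(\theta)}{(\theta-\mu)\sqrt{B(\mu)}}\;e^{\Phi/a}. \tag{4}
$$

*(ii) Under $P$, the law of $\xi=(V-\mu)/\sqrt{aB(\mu)}$ converges in total variation to the density $e^{-\xi^2}/\sqrt\pi$.*

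*(iii) The interspike intervals satisfy $CV\sim1-\tau_{rp}\nu$. Starting from reset, $S/H$ converges in law to an exponential variable of mean one.*

The assumption on $B$ holds in both models whenever $p$ and $q$ have positive limits. This includes weak inputs, for which the leak still matters. In the additive model, $\Phi=(\theta-\mu)^2/B(\mu)$ is the quantity $\bar v^2$ of SHB, and the three statements give their Eqs. (12), (18) and (16). In the multiplicative model, (i) and (iii) give the subthreshold formulas of their Appendix B.

**Exact relations.** Without a threshold, the stationary density is $P_0\propto e^{-U/a}/B$. Let $F$ be its distribution function, and put

$$
j(v)=\tfrac12aB(v)P_0(v)=j(\mu)e^{-U(v)/a},\qquad k=F/j .
$$

For bounded continuous $\varphi$ and $x\le\theta$, Itô's formula gives the standard occupation formula and a bound on the mean voltage (Appendix A):

$$
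\mathbb E_x\!\int_0^S\varphi(V_t)\,dt=\int_x^\theta\frac{du}{j(u)}\int_{-\infty}^u\varphi P_0,
\qquad
\langle\theta-V\rangle\le\theta-\mu+\frac{\theta-V_r}{H}. \tag{5}
$$

Taking $\varphi=1$ gives $h(x)=\int_x^\theta k$.

**Concavity.** We have $j'=(\mu-v)P_0$. Also $j(-\infty)=0$, because $B$ grows at most quadratically and hence $U(-\infty)=\infty$. Therefore

$$
j(v)=\int_{-\infty}^v(\mu-x)P_0(x)\,dx>(\mu-v)F(v). \tag{6}
$$

It follows that $k'=P_0\,[\,j-(\mu-v)F\,]/j^2>0$, so $h$ is concave. Fix $y<\theta$. For $x\le y$ we get $0\le h(x)-h(y)\le k(y)(y-x)$, while for $y<x\le\theta$ we have $0\le h(x)\le h(y)$. Thus, for all $x\le\theta$,

$$
\boxed{\;\left|\frac{h(x)}{h(y)}-1\right|\le \mathbf 1_{x>y}+\delta\,(\theta-x),\qquad \delta=\frac{k(y)}{h(y)}.\;} \tag{7}
$$

Equations (5)–(7) hold for every $a>0$ and every $\mu$.

**Proof of Theorem 1.** *The density without threshold.* Put $R(\xi)=B\big(\mu+\xi\sqrt{aB(\mu)}\big)/B(\mu)$. Under $P_0$, the density of $\xi$ is proportional to

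$$
\frac1{R(\xi)}\exp\left(-\int_0^\xi\frac{2t\,dt}{R(t)}\right).
$$

The polynomial $R$ tends coefficientwise to $1$, is uniformly bounded below by a positive constant, and is eventually at most $2+\xi^2$. The displayed function therefore tends to $e^{-\xi^2}$ and is bounded by a constant times $1/(2+\xi^2)$. Dominated convergence proves (ii) with $P_0$ in place of $P$, and gives

$$
j(\mu)\sim\frac{\sqrt{aB(\mu)}}{2\sqrt\pi}. \tag{8}
$$

This step does not use $\mu_*<\theta$.

*Rate.* Fix $y$ with $\max(\mu_*,V_r)<y<\theta$. Then $F(y)\to1$, and $U'$ stays bounded away from zero on $[y,\theta]$. The substitution $U(v)=\Phi-at$ and dominated convergence give

$$
h(y)\sim\frac1{j(\mu)}\int_y^\theta e^{U/a}\,dv
=\frac{ae^{\Phi/a}}{j(\mu)}\int_0^{[\Phi-U(y)]/a}\frac{e^{-t}\,dt}{U'(v(t))}
\sim\frac{ae^{\Phi/a}}{j(\mu)U'(\theta)} .
$$

Since $k(y)\le e^{U(y)/a}/j(\mu)$ and $\Phi-U(y)$ has a positive limit, $\delta\to0$. Equation (7) at $x=V_r$ now gives $H\sim h(y)$. With Eq. (8), this proves (i). In particular, $H\to\infty$.

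*Voltage.* Take $\varphi\ge0$ and $x=V_r$ in Eq. (5), and keep only $u\ge y$. Since $1/j\ge k$,

$$
\langle\varphi\rangle\ge\frac{h(y)}{H}\int_{-\infty}^y\varphi P_0 .
$$

So $P$ and $P_0$ both dominate a measure of mass $F(y)h(y)/H\to1$. Their total variation distance tends to zero, which proves (ii).

*Irregularity.* Average Eq. (7) over $P$. By (ii), $P(V>y)\to0$, and by Eq. (5), $\langle\theta-V\rangle$ is bounded. Hence

$$
\Delta:=\big\langle\,|h/H-1|\,\big\rangle\to0 .
$$

On $\{t<S\}$, the remaining time $S-t$ has conditional mean $h(V_t)$, by the Markov property. With $X=S/H$ and $V_0=V_r$, we obtain for every $s\ge0$

$$
\left|\mathbb E\int_0^Xe^{-su}(X-u-1)\,du\right|
=\frac1H\left|\mathbb E\int_0^Se^{-st/H}\Big(\frac{h(V_t)}H-1\Big)dt\right|\le\Delta . \tag{9}
$$

At $s=0$ this says $|\mathbb EX^2/2-1|\le\Delta$. Thus $\operatorname{Var}X\to1$, and

$$
CV=\frac{T\sqrt{\operatorname{Var}X}}{\tau_{rp}+T}\sim1-\tau_{rp}\nu .
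$$

For $s>0$, put $A=(1-\mathbb Ee^{-sX})/s$. Integration by parts turns Eq. (9) into $|(1-A)/s-A|\le\Delta$. Hence $A\to1/(1+s)$ and $\mathbb Ee^{-sX}\to1/(1+s)$, which completes (iii). ∎

## IV. Finite rates require logarithmic scaling

Suppose that $aK\to\infty$ and that $r_E$ has a positive limit. Write $\eta=r_I/r_E$ and $w=g\gamma\eta$. By Eq. (1),

$$
(p,q)=\frac{(1,w)}{1+w}+O\!\left(\frac1{aK}\right). \tag{10}
$$

The error term is the effect of the leak. Without it, $\mu=1/(1+w)$, which is below threshold exactly when

$$
\eta>\eta_\theta:=\frac{1-\theta}{g\gamma\theta}.
$$

For $\eta\ge\eta_\theta$, let $\Psi(\eta)$ be the barrier $\Phi$ without leak. In the additive and multiplicative models, respectively,

$$
\Psi=\Big(\theta-\frac{1-\theta}{w}\Big)^2\frac{1+w}{1+g/w},
\qquad
\Psi=2\int_{1/(1+w)}^\theta\frac{x-(1-x)/w}{gx^2+(1-x)^2/w}\,dx .
$$

In each expression the numerator is nonnegative and increases with $w$, and the denominator decreases. The integrand vanishes at the lower limit. Thus $\Psi(\eta_\theta)=0$, and $\Psi'>0$ for $\eta>\eta_\theta$.

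Let $\eta$ have a finite limit above $\eta_\theta$. Since $\Phi$ is smooth in $p,q>0$, Eq. (10) gives $\Phi=\Psi(\eta)+O(1/aK)$. If $a\to0$ and $a^2K\to\infty$, this error is $o(a)$, and Eq. (4) becomes

$$
T\sim\frac{C(\eta)}{r_E}\,\frac{e^{\Psi(\eta)/a}}{\sqrt a\,K},\qquad
C(\eta)=\frac{\sqrt\pi\,B(\theta)}{(1+w)(\theta-\mu)\sqrt{B(\mu)}}, \tag{11}
$$

with $C$ evaluated without leak.

**Theorem 2.** *Fix $r_E>0$ and $\eta>\eta_\theta$, and let $a\to0$ and $aK\to\infty$. The rate stays bounded away from both $0$ and $1/\tau_{rp}$ if and only if*

$$
K\asymp a^{-1/2}e^{\Psi(\eta)/a}. \tag{12}
$$

*In that case $a\sim\Psi(\eta)/\log K$.*

**Proof.** The condition on the rate is $T\asymp1$. By Eq. (4), this means $K\asymp a^{-1/2}e^{\Phi/a}$. Since $\Phi\to\Psi(\eta)>0$, both this condition and Eq. (12) force $a^2K\to\infty$. Equation (11) then shows that they are equivalent. Taking logarithms gives the last claim. ∎

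Equation (12) is the scaling relation of SHB, their Eq. (14).

## V. Linear response and irregular firing in the network

A single neuron needs $K$ to satisfy Eq. (12) within a constant factor. A network adjusts its own ratio $\eta$, so a much weaker condition suffices. We assume that inhibition dominates, in the sense that $\eta_\theta<1$. For $0\le c<\Psi(1)$, define $\eta_c\in[\eta_\theta,1)$ and the gain $\rho$ by

$$
\Psi(\eta_c)=c,\qquad \rho=\frac{\eta_c}{1-\eta_c}.
$$

**Theorem 3.** *Assume $\eta_\theta<1$ and fix $\nu_X>0$. Let $a\to0$, $aK\to\infty$, $\epsilon\to0$ and $a\log K\to c\in[0,\Psi(1))$. Then Eq. (3) eventually has a solution, and every sequence of solutions satisfies*

$$
\nu\to\min(\rho\nu_X,\,1/\tau_{rp}). \tag{13}
$$

*If $\rho\nu_X<1/\tau_{rp}$, then $\mu\to1/(1+g\gamma\eta_c)$ for every label $z$. If also $c>0$, this limit is strictly below threshold, and all conclusions of Theorem 1 hold for every $z$.*

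**Proof.** We first show that the neuron acts as a switch. If $r_E$ has a positive limit and $\eta\to\eta_*\in[0,\infty)$, then

$$
T\to0\ \text{ if }\eta_*<\eta_c,\qquad T\to\infty\ \text{ if }\eta_*>\eta_c. \tag{14}
$$

Indeed, $\tau\asymp1/(aK)$, so $\tau\to0$ and $a\log\tau\to-c$. If $\eta_*>\eta_\theta$, Eq. (4) gives $a\log T\to\Psi(\eta_*)-c$, which has the sign of $\eta_*-\eta_c$. In the remaining cases, concavity gives $T\le\tau(\theta-V_r)k(\theta)$, and this tends to zero:

- If $\eta_*<\eta_\theta$, then $k(\theta)<1/(\mu-\theta)$ by Eq. (6), so $k(\theta)$ is bounded.
- If $\eta_*=\eta_\theta<\eta_c$, then $c>0$ and $\Phi\to0$, so $k(\theta)\le e^{\Phi/a}/j(\mu)=e^{o(1/a)}$ by Eq. (8).

Now let $G(\nu)=\mathbb E\,\nu_z$ be the right side of Eq. (3). If $\nu\to\nu_*\ge0$, every neuron has $\eta_*=\nu_*/(\nu_X+\nu_*)$. By Eq. (14) and bounded convergence,

$$
G(\nu)\to1/\tau_{rp}\ \text{ if }\nu_*<\rho\nu_X,\qquad G(\nu)\to0\ \text{ if }\nu_*>\rho\nu_X .
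$$

At a fixed small $\nu$ we therefore eventually have $G(\nu)>\nu$, whereas $G(1/\tau_{rp})<1/\tau_{rp}$. Since $G$ is continuous (Appendix A), a solution exists.

Let $\nu_*\in[0,1/\tau_{rp}]$ be a limit point of solutions. It cannot exceed $\rho\nu_X$, since it would then be zero. If it is smaller than $\rho\nu_X$, it equals $1/\tau_{rp}$. This proves Eq. (13). Below saturation every neuron has $\eta\to\eta_c$, so Eq. (10) and Theorem 1 give the remaining claims. ∎

Equation (13) is the linear response of SHB, their Eq. (20). No fine tuning is needed, because every $c\in(0,\Psi(1))$ gives a subthreshold irregular state at inputs below saturation. For example, their parameters $\theta=4/15$, $g=20$, $\gamma=1/4$ give $\eta_\theta=0.55$ and, in the additive model, $\Psi(1)\approx0.017$. Their simulations with $K=10^3$ and $a=0.0016$ have $a\log K\approx0.011$.

Two further findings of SHB follow for homogeneous networks below saturation. First, $T$ has a finite positive limit, so for $c>0$ Eq. (11) gives $\Psi(\eta)=a\log(\sqrt aK)+O(a)$. Under the precise scaling $K\asymp a^{-1/2}e^{c/a}$, the deviation from linearity is therefore $\nu-\rho\nu_X=O(a)$. Second, a power law $a\asymp K^{-\alpha}$ with $0<\alpha<1$ has $c=0$. Then $\mu\to\theta$ and $\rho=(1-\theta)/[\theta(1+g\gamma)-1]$, which is their Eq. (21).

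## VI. Lognormal rates and tolerance to heterogeneity

Heterogeneity perturbs the barrier by an amount of order $\epsilon$, and the barrier is divided by $a$ in Eq. (11). The distribution of rates is therefore controlled by $\epsilon/a$.

**Theorem 4.** *In the setting of Theorem 3, assume $c>0$ and $\rho\nu_X<1/\tau_{rp}$, and take any sequence of solutions. Let $Z$ be a standard Gaussian variable, and set*

$$
\Omega=\eta_c\Psi'(\eta_c)\sqrt{1+\eta_c^2+(1-\eta_c)^2}>0 .
$$

*(i) If $\epsilon/a\to\lambda<\infty$, then across the population $1/\nu_z-\tau_{rp}$ converges in law to $T_*e^{\lambda\Omega Z}$. Here $T_*$ is the unique positive solution of*

$$
\mathbb E\,\frac1{\tau_{rp}+T_*e^{\lambda\Omega Z}}=\rho\nu_X . \tag{15}
$$

*(ii) If $\epsilon/a\to\infty$, then $\nu_z$ converges in law to a variable equal to $1/\tau_{rp}$ with probability $\rho\nu_X\tau_{rp}$, and to $0$ otherwise.*

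**Proof.** Compare a neuron with fixed label $z$ to the neuron with label $0$. Their input ratios both tend to $\eta_c$, and

$$
\eta_z-\eta_0=\epsilon\,\eta_c\big[z_3-(1-\eta_c)z_1-\eta_cz_2+o(1)\big].
$$

Let $Z$ be this linear combination of the $z_i$, normalized to unit variance. Equation (11) and the mean value theorem give

$$
\log\frac{T_z}{T_0}=\frac\epsilon a\big(\Omega Z+o(1)\big)+o(1). \tag{16}
$$

In case (i), $T_z/T_0\to e^{\lambda\Omega Z}$ for each $z$. By Eqs. (3) and (13) and bounded convergence, every limit point $T_*\in[0,\infty]$ of $T_0$ satisfies Eq. (15). The left side of that equation decreases continuously and strictly from $1/\tau_{rp}$ to $0$. So $T_0$ converges to its unique root.

In case (ii), $(a/\epsilon)\log(T_z/T_0)\to\Omega Z$. The limit has a continuous distribution function, so the distribution functions converge uniformly. For fixed $M$, the event $|\log(T_z/\tau_{rp})|\le M$ confines this variable to an interval of length $2Ma/\epsilon\to0$, and its probability tends to zero. Every limit law of $\nu_z$ is thus supported on $\{0,1/\tau_{rp}\}$. Its mean, $\rho\nu_X$, fixes the two weights. ∎

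By (i), the rate corrected for refractoriness, $\nu_z/(1-\tau_{rp}\nu_z)$, is asymptotically lognormal. Far from saturation this is Eq. (22) of SHB, with one adjustment. They take the median to be the rate of the homogeneous network, whereas Eq. (15) assigns that value to the mean. The two agree to first order in $\lambda$. Part (ii) shows that the scale $CV_K\asymp a\asymp1/\log K$ is sharp.

## VII. Discussion

The proof needs the asymptotics of only two single integrals: the normalization of $P_0$, and the integral of $e^{U/a}$ near threshold. The rest of the single neuron theory comes from Eq. (7). Evaluated at the reset, it gives the rate and then the voltage distribution. Averaged over the voltage, it gives Poisson firing with a dead time. Concavity also supplies the bound at and above threshold that is needed to control every solution of the network equation.

As in the analysis of SHB, the diffusion approximation and the stationary mean-field equation are part of the model. We have not derived them from a finite spiking network, and we make no claim about dynamical stability. We have also not revisited their supplementary analyses of finite synaptic time constants, intrinsic voltage-dependent currents, or the CV when the limiting mean input is at or above threshold. Correlated external input, for which simulations suggest a different route to finite voltage fluctuations [15], lies outside the model as well.

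## References

[1] W. R. Softky and C. Koch, J. Neurosci. **13**, 334 (1993).

[2] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[3] J. Hertz, A. Lerchner and M. Ahmadi, *Mean field methods for cortical network dynamics*, arXiv:q-bio/0402023.

[4] A. Sanzeni, M. H. Histed and N. Brunel, *Emergence of irregular activity in networks of strongly coupled conductance-based neurons*, arXiv:2009.12023; Phys. Rev. X **12**, 011044 (2022). Equation and appendix numbers refer to the 2020 preprint.

[5] A. J. F. Siegert, Phys. Rev. **81**, 617 (1951).

[6] M. J. E. Richardson, Phys. Rev. E **69**, 051918 (2004).

[7] A. G. Nobile, L. M. Ricciardi and L. Sacerdote, J. Appl. Probab. **22**, 360 and 611 (1985).

[8] M. V. Day, SIAM J. Math. Anal. **13**, 532 (1982); Stochastics **8**, 297 (1983).

[9] M. Bauer and D. Bernard, *Stochastic spikes and strong noise limits of stochastic differential equations*, arXiv:1705.08163.

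[10] R. D. Gordon, Ann. Math. Statist. **12**, 364 (1941).

[11] P. J. Fitzsimmons and J. Pitman, Stochastic Process. Appl. **79**, 117 (1999).

[12] E. A. Peköz and A. Röllin, *New rates for exponential approximation and the theorems of Rényi and Yaglom*, arXiv:0907.2009.

[13] A. Roxin, N. Brunel, D. Hansel, G. Mongillo and C. van Vreeswijk, J. Neurosci. **31**, 16217 (2011).

[14] M. J. E. Richardson and W. Gerstner, Neural Comput. **17**, 923 (2005).

[15] V. Zhu, G. K. Ocker and R. Rosenbaum, *Empirical scaling laws in balanced networks with conductance-based synapses*, arXiv:2605.12404.

[16] W. Kulpa, *The Poincaré–Miranda theorem*, Amer. Math. Monthly **104**, 545 (1997).

## Appendix A: The occupation formula

We prove Eq. (5) at fixed parameters. The function $e^{-U/a}/B$ is integrable: it is Gaussian if $B$ is constant, and at most $1/B$ if $B$ is quadratic. The coefficients of Eq. (2) are globally Lipschitz, so $V$ has bounded second moments on bounded time intervals. Its generator is

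$$
\mathcal Lf=(\mu-v)f'+\tfrac12aBf''=(jf')'/P_0 .
$$

If $f$ is twice continuously differentiable and $f'$ is bounded on $(-\infty,\theta]$, the stochastic integral in Itô's formula is a martingale. Therefore

$$
\mathbb E_xf(V_{t\wedge S})=f(x)+\mathbb E_x\int_0^{t\wedge S}\mathcal Lf(V_u)\,du. \tag{A1}
$$

Let $f_\varphi(x)$ be the double integral in Eq. (5). It satisfies $\mathcal Lf_\varphi=-\varphi$ and $f_\varphi(\theta)=0$. The monotonicity of $k$, whose proof did not use Eq. (5), gives $|f_\varphi'|\le\|\varphi\|_\infty k(\theta)$ on $(-\infty,\theta]$.

Equation (A1) with $f=f_1\ge0$ shows that $\mathbb E_xS\le f_1(x)<\infty$. With $f(v)=\theta-v\ge0$ and $t\to\infty$, it gives

$$
\int_0^\infty\mathbb E_x(\theta-V_{t\wedge S})\,dt=\mathbb E_x\int_0^S(\theta-V_t)\,dt\le\theta-x+(\theta-\mu)\,\mathbb E_xS .
$$

At $x=V_r$ this is the inequality in Eq. (5). It also shows that $\mathbb E_x(\theta-V_{t\wedge S})\to0$ along some sequence $t\to\infty$. Along that sequence $\mathbb E_xf_\varphi(V_{t\wedge S})\to0$, and Eq. (A1) with $f=f_\varphi$ gives the identity in Eq. (5).

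The integrable bounds on $e^{-U/a}/B$ are locally uniform in $r_E,r_I>0$. Dominated convergence then shows that $T=\tau\int_{V_r}^\theta k$ is continuous in these rates. Since $\nu_z\le1/\tau_{rp}$, the function $G$ of Sec. V is continuous too.

## Appendix B: Two variants of the model

**Stratonovich noise.** This convention adds $aB'(v)/4$ to the drift of the multiplicative model. The drift remains linear, and equals $\kappa(\tilde\mu-v)$ with

$$
\kappa=1-\tfrac12a(p+gq),\qquad \tilde\mu=\frac{\mu-ap/2}{\kappa}=\mu+O(a).
$$

For small $a$, the model is thus the Itô model with parameters $(\tau/\kappa,\tilde\mu,B/\kappa)$. Under the assumptions of Theorem 1, its barrier is

$$
\int_{\tilde\mu}^\theta\frac{2(x-\mu)-aB'(x)/2}{B(x)}\,dx=\Phi-\frac a2\log\frac{B(\theta)}{B(\mu)}+O(a^2).
$$

The prefactors in Eqs. (4) and (11) are multiplied by $\sqrt{B(\mu)/B(\theta)}$. The shift of $\mu$ is negligible on the scale $\sqrt a$, and no later argument depends on the value of the prefactor. All other conclusions are unchanged.

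**Distinct excitatory and inhibitory populations.** Let two homogeneous populations $A\in\{E,I\}$ have their own parameters and external rates $\nu_{AX}>0$, with $a_A\to0$ and $a_A\log K_A\to c_A>0$. Their input ratios are $\eta_A=\nu_I/(\nu_{AX}+\nu_E)$. Suppose that $\nu_{EX}\ne\nu_{IX}$, that $c_A=\Psi_A(\eta_{c,A})$ for some $\eta_{c,A}>\eta_{\theta,A}$, and that the linear system

$$
\nu_I=\eta_{c,A}(\nu_{AX}+\nu_E),\qquad A=E,I,
$$

has a solution in $(0,1/\tau_{rp})^2$. Then there are self-consistent rates converging to this solution.

To see this, note that $(\eta_E,\eta_I)$ are local coordinates near the solution, because the Jacobian of $(1/\eta_E,1/\eta_I)$ is $(\nu_{EX}-\nu_{IX})/\nu_I^3\ne0$. Take a small rectangle in these coordinates, centered on the solution. By Eq. (14), the output rate of population $A$ minus $\nu_A$ is eventually positive on the side where $\eta_A$ is smallest, and negative on the opposite side. This is uniform along each side, since Eq. (14) holds along every convergent sequence of inputs.

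The Poincaré–Miranda theorem [16] states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if each component has opposite signs on its corresponding pair of opposite sides. It therefore gives self-consistent rates in the rectangle. Shrinking the rectangle proves the claim.
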